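# A RANDOMIZED POLYNOMIAL-SPACE ALGORITHM THAT BEATS ENUMERATION FOR 0-1 QUADRATIC PROGRAMS WITH $O(n)$ LINEAR INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** For every $\kappa$ we give a bounded-error randomized algorithm that solves all 0-1 quadratic programs with $n$ variables, at most $\kappa n$ linear inequalities and any number of linear equations. It uses polynomial space and time $(2-\varepsilon)^n$, up to a polynomial factor, where $\varepsilon=\varepsilon(\kappa)>0$ is a very small constant. The coefficients are arbitrary rational numbers, and no convexity, sparsity or optimality condition is assumed. Special cases include weighted max-cut and 0-1 linear programming with $O(n)$ inequalities. Under the randomized strong exponential time hypothesis, $\varepsilon$ cannot be independent of $\kappa$. The proof combines the geometry of convex cells on which a block of variables is optimal with low-space collision search.

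## 1. Introduction.

We consider the linearly constrained 0-1 quadratic program

$$
\begin{aligned}
\min\quad & F(x)=\tfrac12x^TQx+c^Tx\\
\text{s.t.}\quad & Ax\le\beta,\quad A'x=\beta',\quad x\in\{0,1\}^n,
\end{aligned}
\tag{LQIP}
$$

with rational data and symmetric $Q$. The problem without linear constraints is called QIP.

Lu, Wang, Xing and Fang [18] solve QIP by conic programming when a critical point of their extended canonical dual satisfies suitable conditions. Their starting point is that branch-and-bound may have to visit all $2^n$ points. We ask whether this can be avoided on every instance, while keeping the polynomial memory of a depth-first search.

With exponential memory, several cases are known. Williams [22] beat $2^n$ for QIP with small integer coefficients by fast matrix multiplication. Abboud and Kumar [1] discuss the obstacle posed by large coefficients. The recent subcubic min-plus product of Alman and Vassilevska Williams [2], combined with Williams' reduction, removes that obstacle. Impagliazzo, Lovett, Paturi and Schneider [11] beat $2^n$ for a linear objective and $O(n)$ linear inequalities.

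The polynomial-space question was posed for max-cut in [23]. The algorithms of [9, 16, 24] achieve it for sparse, structured or semirandom instances. Subset sum, a special case of QIP, can be solved in polynomial space and time $2^{0.86n}$ [3, 5].

Our result treats a quadratic objective, arbitrary coefficients and linearly many inequalities together. To our knowledge, the time bound is new for LQIP even with unlimited memory, and the space bound is new even for a linear objective.

**Theorem 1.1.** *For every $\kappa\ge1$ there are $\varepsilon>0$ and a randomized algorithm with the following property. Given an instance of LQIP of bit length $L$ with at most $\kappa n$ inequalities, it runs in time $(2-\varepsilon)^nL^{O(1)}$ and space $L^{O(1)}$. It never returns an infeasible point. If the instance is feasible, it returns a global optimal solution with probability at least $2/3$.*

The proof starts from a property of quadratic functions. Fix a value of a small block of variables. The real values of the other variables for which it beats a given set of competitors form a convex cell. If the cell of the optimal value is thin, its 0-1 points can be found by collision search. If it is far from a typical 0-1 point, most subcubes can be discarded. Otherwise it is so large that the optimal value of the block can be guessed. A separate argument shows how to set aside enough slack in the inequalities for the competitors to remain feasible.

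Several ingredients come from earlier work. Low-space collision search is due to [4, 5] and was applied to subset sum in [3]. Sampling followed by local search appears in [10], and lattice points with a fixed denominator are used in [6]. Lemma 2.2 is in the spirit of [13], and Lemma 3.4 is an estimate of the type proved in [8]. We also use Macbeath regions, Ruzsa's covering argument and Maurey's sampling argument.

Section 2 fixes the conventions and proves two basic lemmas. Section 3 deals with the objective function and Section 4 with the inequalities. Section 5 assembles the algorithm and gives examples, and Section 6 concludes.

## 2. Search trials and two basic lemmas.

We write $|\cdot|$ for the Euclidean norm and $C$ for absolute constants. Factors polynomial in $L$ are omitted from running times, and $n$ is assumed large. The rows of $A$ are $a_1,\dots,a_q$, and $a_ix_J=\sum_{j\in J}a_{ij}x_j$. Inside a probability, $y$ and $y'$ are independent uniform 0-1 vectors. The number of points of $\mathbb Z^k$ with $\ell_1$-norm at most $\rho$ is denoted by $\mathcal N(k,\rho)$. It is at most $2^{\rho}\binom{k+\lfloor\rho\rfloor}{k}$.

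**Normalization.** Let $b$ be a sufficiently large absolute constant that is a power of $8$. By adding a bounded number of dummy variables, we assume $n=(b+1)d$, with $d$ divisible by the constants needed below. Put $m=bd$. A *block* is a set of $d$ variables, and $I,J,J^*$ are three fixed disjoint blocks. By adding trivial rows, we assume $q=\kappa n$ with $\kappa$ an integer.

Scale the data so that $F$ and the constraints take integer values. Remove the equations by adding a large multiple of $|A'x-\beta'|^2$ to $F$. Replace $F$ by $2^nF+\sum_i2^{i-1}x_i$, so that its values are distinct, and increase each $\beta_i$ by $1/2$. We may assume that the instance is feasible. Let $s$ be the unique optimal solution, with slacks $\sigma_i=\beta_i-a_is\ge1/2$.

**Trials and guesses.** A *trial* is a randomized polynomial-space procedure that inspects some 0-1 points. If it takes expected time $\tau$ and inspects the desired point with probability $\pi$, its *cost* is $\tau/\pi$. By Wald's identity and Markov's inequality, repeating it for twice its cost finds the point with probability at least $1/2$.

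Data with a given property can be *guessed with probability* $\pi$ if a polynomial-space procedure produces such data within time $2^{n/2}$ with probability at least $\pi$. The procedure need not recognize success. If correct data give cost at most $\tau\ge2^{n/2}$, then guessing and running for time $2\tau$ is a trial of cost $O(\tau/\pi)$. In particular, choices among polynomially many alternatives are free.

We use the following published results.

**(T1)** Whether a read-only list of $\ell$ integers of $O(\log\ell)$ bits has two equal entries can be decided with bounded error in time $\ell^{3/2}\log^{O(1)}\ell$ and polylogarithmic space, without a random oracle [5]. Such a pair can then be found by halving.

**(T2)** If $f$ is convex and 1-Lipschitz, then $\Pr[|f(y)-\mathbb Ef(y)|\ge u]\le Ce^{-u^2/C}$ [21].

**(T3)** Let a convex body be given by a membership oracle, with known inner and outer balls of radii $2^{\pm L^{O(1)}}$. Using polynomial space and polynomially many steps and oracle calls, one can sample from it with total variation error $4^{-n}$ and approximate its covariance matrix within any constant factor greater than 1 [14, 17].

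The sampling error in (T3), and truncation to polynomially many bits, are negligible for the events below. We therefore treat these samples as exact.

The first lemma searches for a point whose image under a linear map is approximately known.

**Lemma 2.1.** *Let $\Lambda\in\mathbb Q^{k\times r}$ and $w\in\mathbb Q^k$ be given, and suppose that $\Pr[|\Lambda(y-y')|_\infty\le2]\le e^{-h}$. Then any $y^*\in\{0,1\}^r$ with $|\Lambda y^*-w|_1\le\rho$ can be found at cost $2^re^{-h/8}\mathcal N(k,2\rho)$.*

**Proof.** Put $p_0=\sqrt2e^{-h/2}$. We may assume $p_0<1/400$. For a set $S$ of columns let $p(S)=\Pr[|\Lambda_S(y-y')_S|_\infty\le1]$. Take the least $i$ with $p([1,i])\le p_0$. Since
$$\tfrac12\,p([1,i-1])\,p([i+1,r])\le e^{-h},$$
we also have $p([i+1,r])\le p_0$. Split $y=(y_1,y_2)$ after position $i$.

Choose uniformly a shift $\chi\in[0,1)^k$ and an integer vector $\xi$ with $|\xi|_1\le2\rho$. Define
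$$f_1(y_1)=\lfloor\Lambda_1y_1+\chi\rfloor,\qquad f_2(y_2)=\lfloor w-\Lambda_2y_2+\chi\rfloor+\xi .$$
At $y^*$, the expected $\ell_1$-distance between the two floors is at most $\rho$. Hence $f_1(y_1^*)=f_2(y_2^*)$ with probability at least $1/(2\mathcal N(k,2\rho))$. Assume that this happens.

Each $f_l$ has collision probability at most $p_0$. Thus it takes any one value with probability at most $\sqrt{p_0}$, and $\Pr[f_1(y_1)=f_2(y_2)]\le p_0$ by Cauchy–Schwarz.

Let $\ell=2^j$ lie between $p_0^{-1/2}/20$ and $p_0^{-1/2}/10$. Using two random affine maps on $\mathbb F_2^j$, form implicit lists of $\ell$ values of $y_1$ and $\ell$ values of $y_2$. Apply $f_1,f_2$ and concatenate the lists. Two specified positions hold $y_1^*,y_2^*$ with probability $2^{-r}$. Given this, the remaining arguments are uniform and pairwise independent. Another collision then has probability at most $2\ell^2p_0+4\ell\sqrt{p_0}<1/2$.

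So with probability at least $\ell^22^{-r-1}$ there is exactly one collision, and it yields $y^*$. Shorten the entries by universal hashing and apply (T1). The cost is $2^r\ell^{-1/2}\mathcal N(k,2\rho)$. ∎

For $\Gamma\subseteq\mathbb Z^r$, let $\Gamma^{(t)}$ be the set of sums of $t$ elements of $\Gamma$. The second lemma passes from a statement about random vectors to one about every 0-1 vector.

**Lemma 2.2.** *Let $\zeta$ be a distribution on $\mathbb Z$ with $\zeta(0),\zeta(1)\ge1/30$, and let $\zeta^r(\Gamma)\ge e^{-h}$. Let $W$ be the sum of $t+1$ independent samples from $\zeta^r$. Then every $z\in\{0,1\}^r$ satisfies*
$$\Pr[W\in z+\Gamma^{(t)}]\ge e^{-2th-30r/t}.$$
*Moreover, $\{0,1\}^r$ is covered by at most $e^{2th+30r/t}$ translates of $\Gamma^{(t)}-\Gamma^{(t)}$.*

**Proof.** Write the samples as the rows of an array. In each column $j$, overwrite a uniformly chosen entry by $z_j$. The sum of the rows is now distributed as $z$ plus $t$ independent samples. It therefore lies in $z+\Gamma^{(t)}$ with probability at least $e^{-th}$.

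In column $j$, the density of the new law with respect to the old one is the number of entries equal to $z_j$, divided by $(t+1)\zeta(z_j)$. Its second moment is at most $1+30/t$. Cauchy–Schwarz gives the first claim. For the second, take a maximal family of vectors $z$ whose sets $z+\Gamma^{(t)}$ are disjoint. ∎

## 3. Convex cells and the quadratic objective.

This section proves the following theorem. When there are no inequalities, it applies with $X=Y=\{0,1\}^d$.

**Theorem 3.1.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let sets $X\ni s_I$ and $Y\ni s_J$ of 0-1 vectors be given by polynomial-time membership tests. Suppose that replacing $(s_I,s_J)$ in $s$ by any element of $X\times Y$ preserves $Ax\le\beta$. Then $s$ can be found at cost $2^{(1-\varepsilon_0)n}$.*

If $X$ or $Y$ has fewer than $2^{d/2}$ elements, we enumerate all its extensions. So assume that both have at least this many.

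Let $\Delta_I$ be the $2^{d/2}$-th smallest value of $F-F(s)$ when $s_I$ is replaced by elements of $X$. Define $\Delta_J$ in the same way, and assume by symmetry that $\Delta_I\ge\Delta_J$. Guess a power of two $\Delta$ with $\Delta/2<\Delta_I\le\Delta$.

Write points as $(x,y)$, where $x$ is indexed by $I$ and $y$ by the other $m$ variables, and let $s=(x^*,y^*)$. Choose a random subspace $U\subseteq\mathbb F_2^d$ of dimension $d/4$. The elements of $X\cap(x^*+U)$ other than $x^*$ are the *competitors*. With probability at least $1-2^{-d/4}$, none of the $2^{d/2}$ best elements of $X$ is a competitor. Fix such a $U$.

For $y\in\mathbb R^m$, let $R(y)$ be the maximum of $-\Delta$ and the numbers $F(x^*,y)-F(x,y)$ over all competitors $x$. Put
$$K=\{y\in\mathbb R^m: R(y)\le\Delta\}.$$
Let $V\subseteq\mathbb R^m$ be a rational subspace of dimension $d$ containing the row space of $Q_{I,I^c}$. Let $\Pi$ be the orthogonal projection onto $V$. We have three properties.

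**(R1)** $R$ is convex and depends only on $\Pi y$. Given $x^*$, it can be evaluated in time $2^{d/4}$.

**(R2)** $R(y^*)\le-\Delta/2$.

**(R3)** $K$ contains at least $2^{d/2}$ 0-1 points that agree with $y^*$ outside $J$.

Property (R1) holds because the terms quadratic in $y$ cancel, and (R2) holds by the choice of $U$. For (R3), let $y$ use one of the $2^{d/2}$ best elements of $Y$. Then $F(x^*,y)\le F(s)+\Delta$. For each competitor $x$, the point $(x,y)$ is feasible, so $F(x,y)\ge F(s)$.

Except in Lemma 3.8, we guess $x^*$ uniformly. It then suffices to find $y^*$ at cost $2^{m-\Omega(d)}$.

**Lemma 3.2.** *If $\Pr[y\in K]\le2^{-d}$, then $y^*$ can be found at cost $2^{m-d/4}$.*

**Proof.** Choose $y$ uniformly. If $y\in K$, inspect all points that agree with it outside $J$. The expected time is $O(2^{d/4})$, and the success probability is at least $2^{d/2-m}$ by (R3). ∎

From now on assume $\Pr[y\in K]>2^{-d}$. Define
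$$Z_t=\{z\in\{0,\dots,t\}^m: z/t\in K\}.$$
Convexity gives $y^*+Z_t\subseteq Z_{t+1}$. Let $2^j=b^6$. Every vector $\sum_{l<j}2^ly^l$ with $y^l\in Z_1$ belongs to $Z_{2^j-1}$, so this set has at least $2^{j(m-d)}$ elements. On the other hand, $(t+1)^m\le2^{jm}e^d$ for $t<b^6+b^5$. Hence some $t$ with $b^6-1\le t<b^6+b^5-1$ satisfies
$$|Z_{t+1}|\le e^{(j+1)d/b^5}|Z_t|\le e^{d/b^4}|Z_t|.\tag{1}$$
Guess this $t$. Rejection sampling from $Z_{t+1}$ takes expected time at most $b^{7d}$.

For $p\in Z_{t+1}/(t+1)$, define the symmetric convex body
$$M(p)=\{u\in V: R(p+u)\le2\Delta,\ R(p-u)\le2\Delta,\ |u|\le\sqrt m\}.$$
Since $R(p)\le\Delta$, it contains a ball of radius $2^{-L^{O(1)}}$, and (T3) applies. Let $\Sigma$ be its covariance, let $\|u\|^2=u^T\Sigma^{-1}u$, and let $E(p)=\{u\in V:\|u\|\le\sqrt d\}$ be its *inertia ellipsoid*. Call $p$ *thick* if
$$\Pr[\Pi(y-y')\in b^{17}E(p)]\ge e^{-d/b^3}.$$

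**Lemma 3.3.** *If no $p$ is thick, then $y^*$ can be found at cost $2^me^{-d/(10b^3)}$.*

**Proof.** Sample $z\in Z_{t+1}$ and put $p=z/(t+1)$. By (1), $z-y^*\in Z_t$ with probability at least $e^{-d/b^4}$. In that case both points $p\pm(y^*-p)/t$ lie in $K$. Thus $u^*=\Pi(y^*-p)/t$ lies in $M(p)$.

Sample $u\in M(p)$ uniformly. With probability $(1-b^{-4})^d$ it has the form $b^{-4}u^*+(1-b^{-4})u'$ with $u'\in M(p)$. Given this, $u'$ is uniform, so $\|u'\|\le2\sqrt d$ with probability at least $3/4$. The known point $w=\Pi p+tb^4u$ then satisfies
$$\|w-\Pi y^*\|=t(b^4-1)\|u'\|\le4b^{10}\sqrt d .$$

By (T3), compute a linear map $\Lambda_0:V\to\mathbb R^d$ with $\|v\|\le|\Lambda_0v|\le2\|v\|$. Apply Lemma 2.1 with $\Lambda=b^{-16}\Lambda_0\Pi$, target $b^{-16}\Lambda_0w$ and $\rho=8d/b^6$. Since $p$ is not thick, we may take $h=d/b^3$. The guesses and the factor $\mathcal N(d,2\rho)$ together cost only $e^{O(d/b^4)}$. ∎

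For the rest of the section, fix a thick $p$ and write $M=M(p)$, $E=E(p)$. The remaining trials do not need to know $p$. We first compare $E$ with $M$.

**Lemma 3.4.** *The ellipsoid $E$ is covered by $e^{Cd/b}$ translates of $b^3M$.*

**Proof.** Choose coordinates in which $\Sigma$ is the identity. Pisier's theorem [19] gives an ellipsoid $E'$ such that, for every $u\ge1$, $M$ is covered by $e^{Cd/u}$ translates of $uE'$, and $E'$ is covered by $e^{Cd/u}$ translates of $uM$. Let $\ell_1\le\dots\le\ell_d$ be its semi-axes.

By the slicing theorem [15], a log-concave density on $\mathbb R^k$ with identity covariance is at most $C^k$. So the projection of $M$ onto the first $k$ axes has volume at least $C^{-k}$. Taking $u=d/k$ shows that this volume is at most $(Cd\ell_k/k^{3/2})^k$. Hence $\ell_k\ge k^{3/2}/(Cd)$.

Now let $u=b^{3/2}$. For a suitable $k_0=O(d/b)$ we have $u\ell_k/2\ge\sqrt d\,(k/k_0)^{3/2}$ for all $k$. The projection of $E$ onto the axes $k>k_0$ lies in $uE'/2$. By comparing volumes, its projection onto the other axes is covered by at most
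$$\prod_{k\le k_0}3(k_0/k)^{3/2}\le e^{Ck_0}$$
translates of $uE'/2$. Thus $E$ is covered by $e^{Ck_0}$ translates of $uE'$. Each of these is covered by $e^{Cd/u}$ translates of $u^2M$. ∎

Thickness now controls a much finer lattice.

**Lemma 3.5.** *For every positive integer $N\le b^{100}$, the set*
$$\{\Pi z: z\in N^{-1}\mathbb Z^m,\ |z|_\infty\le b^6,\ |\Pi z|\le b^{-24}\sqrt d\}$$
*is covered by $e^{d/\sqrt b}$ translates of $M/(2b)$.*

**Proof.** Apply Lemma 2.2 with parameter $b^2$, with $\zeta$ the law of a difference of two fair bits, and with $\Gamma=\{v:\Pi v\in b^{17}E\}$. It covers $\Pi\{0,1\}^m$ by $e^{32d/b}$ translates of $2b^{19}E$. Expanding $Nz+Nb^6\mathbf 1$ in binary, we cover our set by $e^{O(d\log b/b)}$ translates of $8b^{25}E$.

Let $V_0$ be spanned by the semi-axes of $E$ of length at most $b^{-19}\sqrt d$, and let $k=\dim V_0$. The length of the projection of $y-y'$ onto $V_0$ is a convex $\sqrt2$-Lipschitz function of $(y,y')$ with second moment $k/2$. By thickness, it is at most $\sqrt d/b^2$ with probability at least $e^{-d/b^3}$. So (T2) gives $k=O(d/b^3)$.

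The $V_0$-components of our set are therefore covered by $e^{O(d\log b/b)}(24b^{30})^k$ translates of $b^{-5}E$. The orthogonal components lie in $b^{-5}E$. Finally, Lemma 3.4 covers $2b^{-5}E$ by $e^{Cd/b}$ translates of $2b^{-2}M\subseteq M/(2b)$. ∎

Put $\delta=b^{-28}$. The next lemma turns a Euclidean approximation of a lattice point into an approximation within $M/b$.

**Lemma 3.6.** *Let $N$ and $r$ be integers with $b^{29}\le N\le b^{100}$ and $1\le r\le b^3$. There is a polynomial-time sampler, depending only on $V,N,r$, that maps $w\in V$ to a point $z\in N^{-1}\mathbb Z^m$ with $|z|_\infty\le rb^3$ and has the following property. If $z^0\in N^{-1}\mathbb Z^m\cap[-r,r]^m$ and $|w-\Pi z^0|\le\delta\sqrt d$, then*
$$\Pr[\Pi(z-z^0)\in M/b]\ge e^{-2d/\sqrt b}.$$

**Proof.** Let $[\,\cdot\,]$ denote rounding down to $N^{-1}\mathbb Z^m$. By convex quadratic programming, find a point of $[-r,r]^m$ whose projection is nearest to $w$, and round it to $z^1$. Then $v=z^0-z^1$ is a lattice vector in $b^{-2}\Omega$, where
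$$\Omega=b^2\{g\in\mathbb R^m:|g|_\infty\le2r,\ |\Pi g|\le3\delta\sqrt d\}.$$
Sample $g$ from $(1+b^{-2})\Omega$ and $g'$ from $\Omega$, and output $z=z^1+[g]-[g']$.

With probability $(1+b^{-2})^{-m}\ge e^{-d/b}$ we have $g\in v+\Omega$. Given this, $z-z^0=[g-v]-[g']$ is a difference of two independent, identically distributed points. Their projections lie in the set of Lemma 3.5. They fall in a common translate of $M/(2b)$ with probability at least $e^{-d/\sqrt b}$. ∎

Put $N_1=(t+1)b^{29}$ and $\eta=b^{-1/7}$, and define
$$\mathcal A=\{z\in N_1^{-1}\mathbb Z^m:|z|_\infty\le b^3,\ |\Pi z|\le2\sqrt m,\ R(z)\le-\Delta/4\}.$$
This set contains $y^*$. Let $G_0=\Pi(\operatorname{conv}\mathcal A)$. The last two cases depend on the distance from a typical point to $G_0$.

**Lemma 3.7.** *If $\mathbb E\operatorname{dist}(\Pi y,G_0)\ge2\eta\sqrt d$, then $y^*$ can be found at cost $2^me^{-\eta^2d/C}$.*

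**Proof.** We test a point $y$ by repeating the following step $b^{29d}$ times. Draw $w$ uniformly from the ball of radius $2\sqrt m$ in $V$, and run Lemma 3.6 with $N=N_1$ and $r=1$. Accept if the output satisfies $z\in\mathcal A$ and $|\Pi(z-y)|\le\eta\sqrt d$. The test takes time $b^{30d}$. By (T2), it accepts a uniform $y$ with probability at most $Ce^{-\eta^2d/C}$.

Let $z^0=(1-1/b)y^*+p/b$. One step produces $\Pi(z-z^0)\in M/b$ with probability at least
$$\bigl(\delta/(2\sqrt b)\bigr)^de^{-2d/\sqrt b}\ge b^{-29d}.$$
In that event $R(z)\le-(1-1/b)\Delta/2+2\Delta/b$, so $z\in\mathcal A$. Also $|\Pi(z-y^*)|\le2\sqrt m/b\le\eta\sqrt d/2$. Hence every $y$ with $|\Pi(y-y^*)|\le\eta\sqrt d/2$ is accepted with probability at least $1/2$.

The trial chooses a uniform $y$ and a uniform set $S$ of $b^{1/3}d=b^{-2/3}m$ coordinates. If $y$ is accepted, it inspects all points that agree with $y$ outside $S$. With probability $2^{|S|-m}$, the points $y$ and $y^*$ agree outside $S$. Given this,
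$$\mathbb E|\Pi(y-y^*)|^2\le b^{-4/3}|\Pi(\mathbf 1-2y^*)|^2+b^{-2/3}\operatorname{tr}\Pi\le2b^{-1/3}d\le\eta^2d/8 .$$
Thus the success probability is at least $2^{|S|-m}/4$. The expected time is $b^{30d}+C2^{|S|}e^{-\eta^2d/C}$, and the second term dominates. ∎

**Lemma 3.8.** *If $\mathbb E\operatorname{dist}(\Pi y,G_0)<2\eta\sqrt d$, then $x^*$ can be guessed with probability $2^{-7d/8}$.*

**Proof.** Let $G=(1-1/b)G_0+\Pi p/b$ and $\phi(z)=\operatorname{dist}(\Pi z,G)$. The function $\phi$ is convex. Since $G$ is within Hausdorff distance $3\sqrt m/b$ of $G_0$, we have $\mathbb E\phi(y)\le3\eta\sqrt d$.

We first replace $y$ by a uniform point of a ball. Let $o=\mathbf 1/2$, let $g$ have independent $N(0,\eta)$ coordinates, and let $\bar g$ be $g$ clipped to $[-1/2,1/2]^m$. Jensen's inequality gives $\mathbb E\phi(o+\bar g)\le\mathbb E\phi(y)$. The coordinates of $g-\bar g$ are independent and centered, with variance at most $\mathbb Eg_1^4=3\eta^2$. Hence $\mathbb E\phi(o+g)\le5\eta\sqrt d$.

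The vector $\Pi g$ is rotation invariant in $V$, with mean length at least $\varrho=\sqrt{\eta d}/2$. Spherical averages of a convex function are convex and nondecreasing in the radius. So the average distance to $G$ over the ball $\mathcal B\subset V$ with center $\Pi o$ and radius $\varrho$ is at most $5\eta\sqrt d$.

Put $\gamma=20\sqrt\eta$, and let $G_1$ be the part of $G$ within $(1+\gamma)\varrho$ of $\Pi o$. Let $v(u)$ be the volume of the $u\varrho$-neighborhood of $G_1$, divided by the volume of $\mathcal B$. Markov's inequality gives $v(\gamma)\ge1/2$, and clearly $v(2\gamma)\le e^{3\gamma d}$. By Steiner's formula, $v$ is a polynomial with nonnegative coefficients. Thus $\log v$ is convex in $\log u$, and
$$v(2^{-j}\gamma)\ge v(\gamma)^{j+1}v(2\gamma)^{-j}\ge2^{-j-1}e^{-3j\gamma d}.$$
Take $2^j=b^{30}$. A uniform point $w$ of the ball with center $\Pi o$ and radius $(1+3\gamma)\varrho$ is then within $\delta\sqrt d/2$ of $G$ with probability $e^{-O(\gamma d\log b)}$.

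By independent sampling from a convex combination, each point of $G_0$ is within $2\sqrt m/b^{29}\le\delta\sqrt d/2$ of $\Pi\bar z$ for some average $\bar z$ of $b^{58}$ elements of $\mathcal A$. So such a $w$ is within $\delta\sqrt d$ of $\Pi z^0$ for some $z^0=(1-1/b)\bar z+p/b$. Run Lemma 3.6 on $w$ with $N=N_1b^{59}$ and $r=b^3$. When it succeeds,
$$R(z)\le-(1-1/b)\Delta/4+2\Delta/b<0 .$$

For large $b$, we have obtained $R(z)<0$ with probability at least $2^{-d/8}$, without using $x^*$. In that event $x^*$ is the unique minimizer of $F(\cdot,z)$ on $X\cap(x^*+U)$. It remains to guess one of the $2^{3d/4}$ cosets of $U$ and compute the minimizer. ∎

**Proof of Theorem 3.1.** One of Lemmas 3.2, 3.3, 3.7 and 3.8 applies. The first three give cost $2^d2^{m-\Omega(d)}$. In the last case we guess $x^*$ and enumerate $y$, at cost $2^{n-d/8}$. Since $d=n/(b+1)$ and $b$ is absolute, the theorem follows. ∎

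## 4. Reserving slack in the linear inequalities.

We now construct the sets $X$ and $Y$. A *reservation* for disjoint sets of variables $J_1,\dots,J_l$ is a list of vectors $\theta^1,\dots,\theta^l\in\mathbb Q^q$. It *serves* row $i$ if
$$a_is_{J_j}\le\theta^j_i\quad(1\le j\le l),\qquad\sum_j\theta^j_i+a_is_{\mathrm{rest}}\le\beta_i,$$
where "rest" denotes the other variables. Rows that are not served are *exceptions*. Dropping one of the sets creates no new exceptions.

We say that $s$ is *exposed* if one of the trials of this section finds it at cost $2^{n-\Omega(n)}$. The implied constant may depend on $\kappa$ and on the other fixed parameters.

**Theorem 4.1.** *For every $\varepsilon_1>0$, either $s$ is exposed, or a reservation for $I,J$ without exceptions can be guessed with probability $e^{-\varepsilon_1n}$.*

We measure how tight a family of rows is by means of discrete Gaussians. For $H\succeq0$ on a set of at most $d$ variables, let $D_H$ be the distribution on integer vectors proportional to $\exp(-\pi|v|^2-\pi v^THv)$. Put
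$$\Phi(H)=-\log\mathbb E_{D_0}e^{-\pi v^THv}.$$
Summing over $|v|^2\le d$ approximates $\Phi$ within $0.1$ in time $2^{O(d)}$ and polynomial space. The coordinates of $D_0$ are independent and satisfy the hypothesis of Lemma 2.2.

By Poisson summation, the characteristic function of $D_H$ is a normalized periodic Gaussian, so it is positive. Regev and Stephens-Davidowitz [20] proved that it is pointwise nondecreasing in $H$ for the semidefinite order. We need five consequences.

**Lemma 4.2.** *The following hold.*

1. *For $H'\succeq0$, the difference $\Phi(H+H')-\Phi(H)$ is nonincreasing in $H$.*
2. *Passing to a principal submatrix of $H$ does not increase $\Phi$.*
3. *$\Phi(BH)\le\Phi(H)+\tfrac12\operatorname{rank}(H)\log B$ for $B\ge1$.*
4. *$\mathbb E\exp(-\pi(y-y')^TH(y-y'))\le e^{-\Phi(H)}$.*
5. *If $\Lambda$ has $k$ rows and $0<r\le1$, then $D_0(|\Lambda v|_\infty\le r)\ge(r/6)^ke^{-\Phi(\Lambda^T\Lambda)}$.*

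**Proof.** The expectation of a Gaussian kernel is the average of the characteristic function over a Gaussian frequency. Statement 1 follows because the difference equals $-\log\mathbb E_{D_H}e^{-\pi v^TH'v}$. For 2, the characteristic function of $D_0$ is a product of factors in $[0,1]$. For 3, compare the two Gaussian densities of the frequency.

For 4, a coordinate $v_1$ of $D_0$ has $\mathbb Ev_1^2<1/2$. Hence
$$\mathbb E\cos2\pi\xi v_1\ge1-2\,\mathbb Ev_1^2\sin^2\pi\xi\ge\cos^2\pi\xi,$$
and the right side is the characteristic function of a difference of two fair bits.

For 5, the function $\varphi(u)=\prod_i(1-|u_i|/r)_+$ has a nonnegative Fourier transform. So $\mathbb E\varphi(\Lambda v-u)\le\mathbb E\varphi(\Lambda v)$ for all $u$. Therefore $\Lambda v$ lies in any given cube of side $r$ with probability at most $2^kD_0(|\Lambda v|_\infty\le r)$. Over a tiling by such cubes, the maxima of $e^{-\pi|u|^2}$ sum to at most $(3/r)^k$. ∎

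Fix a block, and restrict the rows $a_i$ to it. For a sequence $S$ of $k$ rows and weights $\omega\in[0,2]^k$, write $\Phi(\omega)$ for $\Phi(\sum_{i\in S}\omega_i^2a_i^Ta_i)$. Write $\Phi(S)$ for its value at $\omega_i=1/\sigma_i$. The slacks are unknown, but they can be bracketed cheaply.

**Lemma 4.3.** *If $\Phi(\omega)\le h$, then weights $\omega^-\le\omega\le\omega^+$ with $\Phi(\omega^+)-\Phi(\omega^-)\le3k$ can be guessed with probability $(e(1+h/k))^{-k}$.*

**Proof.** Suppose that $\omega^-_1,\dots,\omega^-_{i-1}$ have been chosen. The function
$$u\mapsto\Phi(\omega_1^-,\dots,\omega_{i-1}^-,u,0,\dots,0)$$
is nondecreasing and $2^{L^{O(1)}}$-Lipschitz. By bisection, split $[0,2]$ into intervals on which it increases by at most 3 and, except on the last, by at least 1. Number them from 0. Guess the number $n_i$ of the interval containing $\omega_i$, and let $\omega_i^\pm$ be its endpoints.

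The correct guesses satisfy $\sum_in_i\le\Phi(\omega^-)\le h$. There are at most $(e(1+h/k))^k$ such sequences. By Lemma 4.2(1), raising the weights from $\omega^-$ to $\omega^+$ one at a time adds at most 3 at each step. ∎

**Lemma 4.4.** *There is an absolute constant $C_0$ such that, given a sequence $S$ of $k$ rows with $\Phi(S)\ge h\ge C_0k$ on some block, $s$ can be found at cost $2^ne^{-h/10}$.*

**Proof.** Scale the weights $1/\sigma_i$ down until $\Phi=h$, and guess $\omega^-$ by Lemma 4.3. Then $\omega_i^-\sigma_i\le1$ and $\Phi(\omega^-)\ge h-3k$. Let $\Lambda$ have rows $\omega_i^-a_i$, restricted to the block. Lemma 4.2(4) gives
$$\Pr[|\Lambda(y-y')|_\infty\le2]\le e^{4\pi k+3k-h}.$$
For each assignment $x$ outside the block, apply Lemma 2.1 with $w_i=\omega_i^-(\beta_i-a_ix)$ and $\rho=k$. The total cost is $2^ne^{-h/8+O(k)}(1+h/k)^k$. ∎

We prove Theorem 4.1 in three steps. The first produces an approximate reservation for a very small set of variables.

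**Lemma 4.5.** *For every $\mu\in(0,1)$ there is a constant $B$ with the following property. Either $s$ is exposed, or for some $J_0\subseteq J^*$ of size $d/B$, a reservation with at most $\mu q$ exceptions can be guessed with probability $e^{-\mu|J_0|}$.*

**Proof.** Put
$$t=\lceil60/\mu\rceil,\quad T=\lceil8t/\mu\rceil,\quad\epsilon=\mu/(8T),\quad h_1=2C_0/\epsilon .$$
We will choose $B$ large and then $k=\lfloor\alpha d\rfloor$ with $\alpha>0$ small. We work on the block $J^*$.

Suppose that for every sequence $S$ of at most $k$ rows with $\Phi(S)<C_0k$, more than $\epsilon q$ rows increase $\Phi$ by more than $h_1$ when appended. Then $k$ independent random rows reach $\Phi\ge C_0k$ with probability at least $1/2$. In this case $s$ is exposed by Lemma 4.4.

Otherwise, fix a sequence $S$ for which this fails, and let $H$ be its matrix. Split $J^*$ into $B$ equal parts, with principal submatrices $H_1,\dots,H_B$. Then $H\preceq\widetilde H=B(H_1\oplus\dots\oplus H_B)$. Under $D_{\widetilde H}$, the parts $v_1,\dots,v_B$ of $v$ are independent and symmetric. By Lemma 4.2(1), all but $\epsilon q$ rows satisfy
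$$\mathbb E_{D_{\widetilde H}}\exp\bigl(-\pi(a_iv/\sigma_i)^2\bigr)\ge e^{-h_1}.\tag{2}$$

Let $\mathcal Q(\xi,\tau)$ be the largest probability that $\xi$ lies in a closed interval of length $\tau$. The Kolmogorov–Rogozin inequality [7] states that, for independent $\xi_l$ and $\tau\ge\epsilon$,
$$\mathcal Q\Bigl(\sum_l\xi_l,\tau\Bigr)\le\frac{C\tau}{\epsilon}\Bigl(\sum_l\bigl(1-\mathcal Q(\xi_l,\epsilon)\bigr)\Bigr)^{-1/2}.$$
Take $\xi_l=a_iv_l/\sigma_i$ and $\tau=2\sqrt{h_1+1}$. By (2), the left side is at least $e^{-h_1}/2$. Symmetry gives $\Pr[|\xi_l|>\epsilon]\le2(1-\mathcal Q(\xi_l,\epsilon))$. So $\sum_l\Pr[|\xi_l|>\epsilon]$ is bounded in terms of $\epsilon$ alone.

For large $B$, some part $J_0$, with index $l$, therefore has at most $2\epsilon q$ rows with $|a_iv_l|>\epsilon\sigma_i$ in expectation. Let $\Gamma$ be the set of $v\in\mathbb Z^{J_0}$ having at most $4\epsilon q$ such rows. By Markov's inequality and Lemma 4.2(2),(3),
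$$D_0(\Gamma)\ge\tfrac12e^{-\Phi(BH_l)}\ge e^{-h},\qquad h=C_0k+k\log B+1 .$$

Sample $v^1,\dots,v^T$ from $D_0$ on $J_0$, and put $\rho_i=\max_j|a_iv^j|$. With probability at least $e^{-Th}$ all samples lie in $\Gamma$. Condition on this. Then $\rho_i\le\epsilon\sigma_i$ for all but $\mu q/2$ rows.

Let $\Gamma'$ consist of the vectors $v$ with $|a_iv|\le\rho_i$ for all but $4q/T$ rows. By exchangeability, a further sample conditioned on $\Gamma$ exceeds $\rho_i$ in a given row with probability at most $1/T$. Two applications of Markov's inequality show that $D_0(\Gamma')\ge e^{-h}/2$ with probability at least $1/2$.

Now sample $W$ as in Lemma 2.2. With probability at least $e^{-2t(h+1)-\mu|J_0|/2}$, we have $|a_i(W-s_{J_0})|\le t\rho_i$ for all but $4tq/T\le\mu q/2$ rows. Put $\theta_i=a_iW+t\rho_i$. For all but $\mu q$ rows,
$$a_is_{J_0}\le\theta_i\le a_is_{J_0}+2t\epsilon\sigma_i\le a_is_{J_0}+\sigma_i .$$
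If $\alpha$ is small enough, the total success probability is at least $e^{-\mu|J_0|}$. ∎

The second step extends a reservation to a full block. It relies on the fact that a test which ignores the reserved variables can be shared by all their values.

**Lemma 4.6.** *Suppose that a reservation for sets including $J_0$, with at most $\nu$ exceptions, can be guessed with probability $e^{-\lambda}$, where $\lambda=\Omega(n)$. Let $t$ be a positive integer with $10t\lambda\le|J_0|$, and let $J_1$ be a block disjoint from these sets. Then either $s$ is exposed, or a reservation that also includes $J_1$, with at most $(t+1)\nu+2q/t$ exceptions, can be guessed with probability $e^{-4t\lambda}$.*

**Proof.** Fix a successful guess. Let $\mathcal F$ be the set of assignments $x$ to the unreserved variables such that $\sum_j\theta^j_i+a_ix\le\beta_i$ for all but $\nu$ rows. The restriction $\bar s$ of $s$ lies in $\mathcal F$.

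Call a tuple $z^1,\dots,z^t\in\{0,1\}^{J_1}$ *good for* $x$ if both of the following hold:

- replacing $x_{J_1}$ by any $z^l$ gives a point of $\mathcal F$;
- $a_ix_{J_1}\le\max_la_iz^l$ for all but $2q/t$ rows.

If the tuple is good for $\bar s$, then $\theta_i=\max_la_iz^l$ gives the required extension. Let $P(x)$ be the probability that a uniform tuple is good for $x$.

We claim that the points of $\mathcal F$ with $P(x)<e^{-2t\lambda}/2$ have density at most $e^{-2\lambda}$. Otherwise they have greater density in some subcube with free variables $J_1$. Draw $x$ and $t$ further points independently from them within that subcube. In each row, $x$ has the strictly largest value with probability at most $1/t$. So the other $t$ points form a good tuple for $x$ with probability at least $1/2$. Hence some such $x$ has $P(x)\ge e^{-2t\lambda}/2$, a contradiction.

Let $T=\lceil2ne^{2t\lambda}\rceil$. Consider the trial that draws a uniform $x$ and $T$ uniform tuples. If $x\in\mathcal F$ and none of the tuples is good, it inspects all completions of $x$. By the claim, this happens with probability at most $e^{-2\lambda}+e^{-n}$. There are at least $2^{|J_0|}\ge Te^{2\lambda}$ completions, so the time for the test is absorbed. If $P(\bar s)\le1/(2T)$, the cost is $O(2^ne^{-2\lambda})$.

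If this inequality holds for at least half of the successful guesses, weighted by probability, then $s$ is exposed at cost $2^ne^{-\lambda}$. Otherwise a guess followed by one uniform tuple succeeds with probability at least $e^{-\lambda}/(4T)\ge e^{-4t\lambda}$. ∎

The third step removes the exceptions.

**Proof of Theorem 4.1.** Assume that $s$ is not exposed, and let $t$ be large in terms of $\kappa$ and $\varepsilon_1$. Apply Lemma 4.5 with $\mu=t^{-5}$. Then apply Lemma 4.6 to $I$ with parameter $t^2$, and to $J$ with parameter $t$. The numbers of exceptions become at most $3q/t^2$ and then $6q/t$. After dropping $J_0$, we have guessed a reservation for $I,J$ with at most $k=\lceil6q/t\rceil$ exceptions, with probability at least $e^{-n/t}$.

Put $h=n/\sqrt t$. For large $t$ we have $h\ge C_0k$ and $\binom qk\le e^{h/20}$. If some set $S$ of $k$ rows had $\Phi(S)\ge h$ on $I$ or on $J$, then guessing it and applying Lemma 4.4 would expose $s$. So no such set exists.

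Guess a set $S$ of $k$ rows containing the exceptions. On the block $I$, use Lemma 4.3 to guess $\omega_i^+\ge1/\sigma_i$ with $\Phi(\omega^+)\le h+3k$. Put $u=\lceil t^{1/4}\rceil$ and $\rho_i=1/(4u\omega_i^+)$. By Lemma 4.2(5), the set
$$\Gamma=\{v\in\mathbb Z^I:|a_iv|\le\rho_i\text{ for all }i\in S\}$$
has $D_0(\Gamma)\ge(24u)^{-k}e^{-h-3k}\ge e^{-2h}$.

By Lemma 2.2, we obtain $W\in s_I+\Gamma^{(u)}$ with probability at least $e^{-4uh-30d/u}$. For $i\in S$, redefine $\theta^I_i=a_iW+u\rho_i$. Then
$$a_is_I\le\theta_i^I\le a_is_I+\sigma_i/2 .$$
Do the same on $J$. Every row is now served. The total success probability is $e^{-O(n/t^{1/4})}$, which is at least $e^{-\varepsilon_1n}$ for large $t$. ∎

## 5. The algorithm and examples.

Take $\varepsilon_0$ from Theorem 3.1 and put $\varepsilon_1=\varepsilon_0/4$. The algorithm need not decide which case applies, since it runs every trial with a time limit.

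**Algorithm 1.**

**Step 1:** Normalize the instance as in Section 2. Throughout, keep the best feasible point inspected.

**Step 2:** Run each trial of Section 4 that can expose $s$, for twice its stated cost.

**Step 3:** Repeat $\lceil e^{\varepsilon_1n}\rceil$ times: guess $\theta^I,\theta^J$ as in Theorem 4.1, and put
$$X=\{x\in\{0,1\}^I:A_Ix\le\theta^I\},\qquad Y=\{z\in\{0,1\}^J:A_Jz\le\theta^J\}.$$
Run each trial of Section 3 for twice its stated cost.

**Step 4:** Return the point kept, or report infeasibility if there is none.

**Proof of Theorem 1.1.** If $s$ is exposed, Step 2 finds it with constant probability. Otherwise, by Theorem 4.1, Step 3 produces a reservation without exceptions with constant probability. Its sets $X,Y$ satisfy the hypothesis of Theorem 3.1, so $s$ is again found with constant probability. A constant number of repetitions raises the probability to $2/3$.

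Step 2 takes time $2^{n-\Omega(n)}$, and Step 3 takes time $2^{(1-\varepsilon_0/2)n}$. All constants depend only on $\kappa$. Every set of exponential size is generated one element at a time or accessed through a short description, so the space is polynomial. ∎

**Remark 1.** By the sparsification lemma [12], for every $k$ and $\gamma>0$, a $k$-SAT instance reduces to $2^{\gamma n}$ instances with $O(n)$ clauses. Each clause is a linear inequality. A value of $\varepsilon$ independent of $\kappa$ would therefore refute the randomized strong exponential time hypothesis, even for $F=0$ and unlimited space.

**Example 1.** Without inequalities, $\varepsilon$ is an absolute constant. This covers max-cut and minimum bisection with arbitrary rational weights, and the Euclidean $(0,1)$ closest vector problem of [1]. It also covers the extended canonical dual problem of [18], whose optimal solution is recovered from $s$ as $\lambda_i=(1-2s_i)(Qs+c)_i$, using the original $Q$ and $c$.

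**Example 2.** Taking $Q=0$ gives a polynomial-space algorithm for 0-1 linear programs with $O(n)$ inequalities, the class treated with exponential space in [11].

**Example 3.** The quadratic knapsack problem with $O(n)$ knapsack constraints is covered. So is weighted Max-2-SAT with arbitrarily many soft clauses and $O(n)$ hard clauses of any width.

## 6. Concluding remarks.

The conditions of [18] identify instances on which conic programming replaces enumeration. Theorem 1.1 shows that an exponential saving is available on every instance, in polynomial space and in the presence of linearly many inequalities. By Remark 1, the restriction on the number of inequalities cannot be removed under a standard hypothesis.

The result is theoretical. The constant $\varepsilon$ is extremely small, the algorithm is randomized, and it gives no certificate of optimality. The proof uses degree two in property (R1), and it does not cover cubic objectives or quadratic constraints. Natural next questions are whether the algorithm can be made deterministic and whether a saving of practical size is possible in this generality.
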